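# A Minimum-Cut Criterion for Reinforcement Learning with a Testing Budget on Known Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician can order individual tests but can rarely buy a patient's entire state. We ask how large a per-episode testing budget must be for reinforcement learning to be sample-efficient. The environment is a finite Bayesian network with actions, a known graph, and unknown probability tables. Tests are noiseless and do not affect the dynamics.

Group the $n$ chance variables into *blocks* that no affordable set of tests cuts apart, and let $w$ be the largest block size. Suppose that degrees, alphabets, and the number of tests the final policy may order are bounded. Then for every graph, price list, and budget, $\mathrm{poly}(n)\,2^{O(w)}\,\tilde O(\epsilon^{-2})$ episodes suffice, with no assumption on the tables. Suppose also that every chance variable has an action parent, every hidden variable has a child, and chance alphabets exceed a degree-dependent constant. Then $2^{\Omega(w)}\,\Omega(\epsilon^{-2})$ episodes are necessary on the same graph with the same prices. Under these conditions, polynomial learning is possible exactly when $w=O(\log n)$. The results concern samples, not computation.

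## 1 Introduction

Medical tests cost money, blood, and radiation exposure. Nam, Fleming, and Brunskill [1] modeled such decisions as ACNO-MDPs, in which an agent may pay to see the state. Their *Observe-then-Plan* algorithm buys the entire state at every step of exploration and then plans in the estimated model. Purchasable observations thereby remove the exponential sample complexity of general partially observable problems.

In practice the state consists of many variables. Some are free, some are expensive, and some cannot be measured. There is also a limit on how much testing one patient may undergo. This raises a basic question: **given the dependency graph and the prices, which budgets make learning possible?**

Testing the entire state is sufficient. So is testing each variable together with its parents. We show that neither is necessary, and that what matters is whether the budget can *cut the network* between two mechanisms.

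- **Upper bound (Theorem 1).** On any known network, a learner can test one affordable cut per episode. When the final policy orders a bounded number of tests, only the size of a block enters the sample complexity exponentially. The learner may never see a block's inputs and outputs together.
- **Lower bound (Theorem 2).** If hidden variables have children and alphabets are large enough, every block can conceal a combination lock on the actions that enter it. The lock resists all adaptive testing within the budget.
- **Characterization (Corollaries 1 and 3).** Under the conditions in the abstract, the two exponents match up to a constant factor. For a dynamic Bayesian network meeting those conditions, with time-varying tables and a final policy that uses only free observations, there is a single critical budget. Learning is polynomial in the horizon at or above it and exponential below it.

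**Table 1: Observation requirements and guarantees.** Here $S$, $A$, and $H$ count states, actions, and steps. The quantities $A_*$, $M_*$, $L$, and $p$ are defined in Section 3.

| Result | Hidden information per training episode | Structure | Episodes |
|---|---|---|---|
| Observe-then-Plan [1] | every state | tabular | $\tilde O(H^5S^5A^2R_{\max}^3/\epsilon^3)$ |
| Hindsight observability [3] | every state, afterwards | tabular | polynomial in $S,A,H$ and the number of observations |
| Partial queries [2] | a strict subset of features per step | worst case | $\Omega(A^{H-1}/\epsilon^2)$ |
| Theorem 1 | total price at most $B$ | any known network | $\tilde O(L^3n^5pM_*/\epsilon^2)$ |
| Theorem 2 | total price at most $B$ | the same network, under Assumption 1, if $A_*\ge2$ | $\Omega(A_*/\epsilon^2)$ |

## 2 Related Work

**Purchased and privileged observations.** Shi, Liang, and Shroff [2] are closest in motivation. They show that querying a strict subset of features at each step is insufficient in the worst case, and they identify two tractable subclasses. Their constraint is per step, whereas ours is per episode, and our bounds apply to each individual graph and price list. Lee et al. [3] reveal the whole latent trajectory during training. Classical factored MDP learning [9] observes every variable.

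**Tractable partial observability.** General POMDPs contain combination locks [4]. Revealing conditions exclude them [5, 6], and a measurement action can make such a condition hold [7]. Altabaa and Yang [8] give upper bounds in terms of a separator between past and future, subject to a conditioning assumption. We do not require a small or observable separator of that kind.

**Causal networks.** When no test is affordable, our blocks are the analogue of the confounded components of Tian and Pearl [10]. Lemma 2 uses their factorization. Acharya et al. [11] learn causal models with bounded confounded components using arbitrary interventions on observed variables. Here the learner controls only the designated actions and must choose what to observe.

**Borrowed techniques.** We use Gomory–Hu trees [12, 13], likelihood confidence sets with reward-free exploration [6], and the linear eluder and elliptical potential arguments [17, 18]. The lower bound uses additive secret sharing, as in Chaum's protocol [15] and probing-resistant circuits [16]. To our knowledge, the criterion itself and the two comparison inequalities of Lemma 3 are new.

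## 3 Problem Setting

**Networks.** An episode generates finitely many variables in a fixed order. Each is an *action* or a *chance variable*. Let $V$ be the set of $n$ chance variables. Each $v\in V$ takes values in a finite set $\mathcal X_v$ and is drawn from a table $\theta_v(x_v\mid x_{\mathrm{pa}(v)})$, whose parents precede $v$.

A *model* $\theta$ is an arbitrary collection of tables. The order, parents, and alphabets are known. Let $q\ge2$ bound all alphabet sizes, let $\Delta\ge1$ bound the number of parents, and let $p\le nq^{\Delta+1}$ count the table entries.

**Tests.** Each $v\in V$ has a price $c_v\in[0,\infty]$, and $c(W)=\sum_{v\in W}c_v$. A variable is *free* if $c_v=0$ and *hidden* otherwise. Let $U$ be the set of hidden variables. Actions and free variables are always seen, and $o$ denotes their values.

When a hidden variable is generated, the agent may test it and learn its value. Testing changes no table, which is also the key property used in [1].

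A *$B$-policy* chooses actions and tests from what it has seen and never spends more than $B$ in an episode. Its *transcript* is $(o,W,x_W)$, where $W$ is the tested set. The *reward* is a known function of the transcript with values in $[0,1]$. After rescaling, this includes test charges. Observed finite-valued rewards with unknown distributions are represented by free variables.

Fix a deployment budget $b$ and a training budget $B$, with $0\le b\le B<\infty$.

**Definition 1 (Sample complexity).** $N^*(\epsilon)$ is the least $N$ with the following property. For every reward, some learner runs $N$ adaptively chosen $B$-policies and, under every model, returns an $\epsilon$-optimal $b$-policy with probability at least $3/4$.

A hidden variable $v$ occurs in the tables indexed by its *scope* $\mathrm{sc}(v)=\{v\}\cup\mathrm{ch}(v)$, where $\mathrm{ch}(v)$ is its set of children. For $R\subseteq V$ and $T\subseteq U$, define

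$$\partial R=\{v\in U:\mathrm{sc}(v)\text{ meets both }R\text{ and }V\setminus R\},$$

$$\partial_TR=\partial R\cup\{v\in T:\mathrm{sc}(v)\text{ meets }R\}.$$

Call $T$ a *target* if $c(T)\le b$. Targets are the sets that the deployed policy might test. For $b=0$ the only target is empty.

**Definition 2 (Blocks).** Given a target $T$, two chance variables are *separated* if some $R\subseteq V$ contains exactly one of them and $c(\partial_TR)\le B$. Not being separated is an equivalence relation. Its classes are the *$T$-blocks*.

For each target, the blocks are determined by hypergraph minimum cuts, which maximum flow computes in polynomial time [14].

The *interface* of a $T$-block $C$ consists of $C$ and its parents, except for the hidden variables $v\notin T$ with $\mathrm{sc}(v)\subseteq C$. Maximizing over all targets and their blocks, define:

- $w=w(b,B)$, the largest block size;
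- $A_*$, the largest number of joint settings of a block's action parents;
- $M_*$, the largest number of joint values of a block's interface.

Thus $A_*\le M_*\le q^{(\Delta+1)w}$.

Finally, let $L$ count the pairs $(T,x_T)$ with $T$ a target. If $b=0$, then $L=1$. If $b$ buys at most $k$ tests, then $L\le(nq+1)^k$.

## 4 Learning under a Testing Budget

Our algorithm, *Cut-then-Plan*, arranges the blocks in a tree whose edges are affordable cuts. It repeatedly finds a policy on which the surviving models disagree most, and runs that policy once for each cut. Exploration does not use the reward. Appendix A gives the algorithm and all proofs.

**Theorem 1.** *For every network, price list, budgets $b\le B$, and $\epsilon,\delta\in(0,1)$, Cut-then-Plan runs $B$-policies for*

$$\tilde O\!\left(\frac{L^3\,n^5\,p\,M_*}{\epsilon^2}\right)$$

*episodes. With probability at least $1-\delta$, it returns a model that predicts the transcript of every $b$-policy within total variation $\epsilon/2$. Planning in this model therefore gives an $\epsilon$-optimal $b$-policy for every reward.*

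Here $\tilde O$ hides polylogarithmic factors in $n,p,q,L,M_*,1/\epsilon,1/\delta$.

The converse needs enough room to store secret shares.

**Assumption 1.** Every hidden $v$ has a child and satisfies $|\mathcal X_v|\ge2^{|\mathrm{ch}(v)|+1}$. Every free variable has at least two values.

**Theorem 2.** *For every network and price list satisfying Assumption 1, all budgets $b\le B$ with $A_*\ge2$, and all $0<\epsilon\le1/12$,*

$$N^*(\epsilon)\ge\frac{A_*}{288\,\epsilon^2}.$$

**Corollary 1 (Characterization).** *Consider priced networks satisfying Assumption 1, with $\Delta,q,k$ bounded. Suppose every chance variable has an action parent with at least two values, and every action has at most $\Delta$ children. For $0<\epsilon\le1/12$,*

$$\frac{2^{w/\Delta}}{288\,\epsilon^2}\le N^*(\epsilon)\le\mathrm{poly}(n)\,2^{O(w)}\,\tilde O(\epsilon^{-2}).$$

*Hence a family of such problems has polynomial sample complexity if and only if $w=O(\log n)$.*

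The factor $L$ grows quickly if the deployed policy orders many tests. It can be avoided by reserving part of the training budget for those tests.

**Corollary 2 (Many deployment tests).** *For every network, price list, and $b\le B$,*

$$N^*(\epsilon)\le\tilde O\!\left(n^6(q+1)^{O(\Delta\,w(0,B-b))}/\epsilon^2\right).$$

Now repeat a fixed template for $H$ slices. Each slice has one action with $A\ge2$ values, followed by $d$ chance variables. Each chance variable depends on that action and on prescribed variables of the previous slice, when one exists. Prices and alphabets repeat, except that the final slice is free. Tables may differ between slices.

**Corollary 3 (Critical budget).** *Suppose these networks satisfy Assumption 1. For two copies of the same template variable, take the least price $c(\partial R)$ of a set $R$ containing exactly one of them. Let $B^*\in[0,\infty]$ be the supremum of these prices over all such pairs and all $H$.*

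1. *If $B\ge B^*+b$, then $N^*(\epsilon)=\tilde O(H^6/\epsilon^2)$, with constants depending on the template.*
2. *For each fixed $B<B^*$ there is $\kappa>0$ such that $N^*(\epsilon)\ge A^{\kappa H}/(288\epsilon^2)$ for all large $H$ and all $0<\epsilon\le1/12$.*

*In particular, $B^*$ is the exact threshold when $b=0$.*

## 5 Examples

The lower bounds in this section take alphabets large enough for Assumption 1.

**Polytrees.** Suppose the graph on chance variables has no undirected cycle, every test costs at most $B$, and $b=0$. Deleting an edge $u\to v$ gives a side $R$ with $\partial R\subseteq\{u\}$, so $w=1$. For bounded $\Delta$, one test per episode therefore gives polynomial learning. This holds even if a time slice contains $\Theta(n)$ hidden variables, and no hidden parent–child pair ever needs to be tested together.

**Unavailable measurements.** Take a controlled chain with $S$ states whose state is affordable every $g$ steps and unmeasurable in between. Let $g$ divide $H$, let the final state be free, and set $b=0$. The blocks are runs of $g$ transitions, so $A_*=A^g$ and $M_*\le S^2A^g$. Hence

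$$A^g/(288\epsilon^2)\le N^*(\epsilon)\le\tilde O(H^6S^4A^{g+1}/\epsilon^2).$$

Here even the base of the exponential is determined.

**Learning to use two tests can require three.** Take two unit-price variables per slice, each depending on both predecessors.

- For $(b,B)=(1,2)$, any two slices are separated by a prefix or a suffix, so $w\le2$.
- For $(b,B)=(2,3)$, every singleton has an affordable boundary, so $w=1$.
- For $(b,B)=(2,2)$, let $T$ contain one variable from slice $1$ and one from slice $H-1$. Splitting any of the slices $2,\dots,H-1$ costs at least three. Cutting between two of them costs two, so an affordable $R$ doing this must be a prefix or a suffix. Either one also pays for a member of $T$. These slices therefore lie in one block, and $N^*(\epsilon)\ge A^{H-2}/(288\epsilon^2)$.

## 6 Discussion

The criterion lets a study designer check a testing budget against a dependency graph before collecting data. Its main limitations are as follows.

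- Likelihood maximization and planning are not claimed to be computationally efficient.
- The lower bound is worst-case over tables and rewards. Its reward is a parity of free variables and, for a nonempty target, of test results.
- If many chance variables have no action parent, $A_*$ and $M_*$ may be far apart. We do not determine the exponent in that case.
- Per-step limits and unknown graphs are not covered.

## Appendix A. Proofs

### A.1 Upper bound

Below, $\pi$ always denotes a $0$-policy, and $\pi(o)$ is the product of its action probabilities along $o$. Write $D^\pi_W(\theta,\theta')$ for the total variation distance between the laws of $(o,x_W)$ under the two models when $\pi$ is run.

Let $\Theta$ be the set of models whose entries are multiples of $\eta$. The parameters $\eta,\beta,K$ are fixed in the proof.

**Algorithm 1: Cut-then-Plan**

*Phase 1.* For each target $T$, start a new dataset and do the following.

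1. Build the tree and test sets $W_i$ of Lemma 1.
2. For $t=1,\dots,K$:
   - Let $\Theta_t\subseteq\Theta$ contain the models whose log-likelihood is within $\beta$ of the maximum over $\Theta$.
   - Choose $\pi_t$ attaining $\omega_t=\max_\pi\max_{\theta,\theta'\in\Theta_t}D_T^\pi(\theta,\theta')$.
   - For each tree node $i$, run $\pi_t$ for one episode, test $W_i$, and record $(o,x_{W_i})$.
3. Let $\Theta^T$ be a set $\Theta_t$ with the smallest $\omega_t$.

*Phase 2.* Choose $\hat\theta\in\bigcap_T\Theta^T$, or any model if the intersection is empty. Plan an optimal $b$-policy in $\hat\theta$.

We first derive the theorem from the lemmas. Lemmas 1–3 relate prediction error to what the tests reveal. Lemmas 4 and 5 control exploration, and Lemma 6 handles adaptive testing at deployment.

**Proof of Theorem 1.** Set $\epsilon'=\epsilon/(4L)$, $\delta'=\delta/(2L)$, and $\beta=\ln(2|\Theta|/\delta')$. Choose $K$ so that

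$$K\ge 2016\,n^4\beta M_*\ln(1+KM_*^2)/\epsilon'^2.\tag{1}$$

By Lemma 1, each episode spends at most $B$, and there are at most $N=2nLK$ episodes.

Suppose first that the true model $\theta^*$ belongs to $\Theta$. By Lemmas 4 and 5 and a union bound over targets, with probability at least $1-\delta/2$ every $\Theta^T$ contains $\theta^*$ and has $\omega_t\le\epsilon'$. Then $D_T^\pi(\theta^*,\hat\theta)\le\epsilon'$ for all $T$ and $\pi$. Lemma 6 bounds the error for every $b$-policy by $\epsilon/4$.

For general $\theta^*$, take $1/\eta=\lceil4Nnq/(\epsilon\delta)\rceil$. Round each row of each table to obtain $\theta^\circ\in\Theta$, moving the row by at most $q\eta$ in total variation. Couple the two models one variable at a time. An episode differs with probability at most $nq\eta\le\epsilon/4$, and the entire run differs with probability at most $Nnq\eta\le\delta/2$. Applying the previous paragraph to $\theta^\circ$ gives error at most $\epsilon/2$ with probability at least $1-\delta$.

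Finally, $\ln|\Theta|\le p\ln(1+1/\eta)$, so the right side of (1) is polylogarithmic in $K$. We may therefore take $K=\tilde O(L^2n^4pM_*/\epsilon^2)$. ∎

Fix a target $T$. We use the following extension of the Gomory–Hu theorem, due to Goemans and Ramakrishnan [13].

> For a symmetric submodular function $f$ on the subsets of a finite set, there is a tree on that set with the following property. For every pair $u\ne v$, deleting some edge of their path gives a partition that minimizes $f$ among all partitions separating $u$ from $v$.

**Lemma 1.** *There is a rooted tree with at most $n+1$ nodes, labeled by sets $C_i$ that partition $V$. Each $C_i$ is a $T$-block, except that the root label may be empty. Let $R_i$ be the union of the labels in the subtree at $i$, and let $W_i=\partial_TR_i$. Then $c(W_i)\le B$ for all $i$, and $W_{\rm root}=T$.*

*Proof.* Add a point $\top$ to $V$ and to the scope of every $v\in T$. Let $f(R)$ be the sum of $\min(c_v,B+1)$ over the enlarged scopes split by $R$. This hypergraph cut function is symmetric and submodular. For $R\subseteq V$, we have $f(R)\le B$ exactly when $c(\partial_TR)\le B$.

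Root a Gomory–Hu tree for $f$ at $\top$, and contract every edge whose cut has value greater than $B$. Variables in different parts are separated by a remaining edge. Conversely, if two variables are separated, their minimum cut is at most $B$, so some edge of their path remains. Removing $\top$ from the parts therefore gives the blocks, possibly with an empty root.

Each nonroot $R_i$ is the lower side of a remaining edge. At the root, $\partial_TV=T$ and $c(T)\le b\le B$. ∎

We next describe what testing a boundary reveals. Call $(R,W)$ *sealed* if $\partial R\subseteq W\subseteq U$. Its *interior* is $I=(R\cap U)\setminus W$. Interior variables occur only in tables of $R$, and every other hidden variable in those tables belongs to $W$. Thus

$$Q^\theta_{R,W}=\sum_{x_I}\prod_{v\in R}\theta_v(x_v\mid x_{\mathrm{pa}(v)})$$

is a function of $(o,x_W)$. It lies in $[0,1]$, since summing the product over all of $x_R$ gives one. The pair $(V\setminus R,W)$ is also sealed, and

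$$\mathbb P_\theta^\pi(o,x_W)=\pi(o)\,Q^\theta_{R,W}\,Q^\theta_{V\setminus R,W}.\tag{2}$$

For models $\alpha,\alpha'$ with positive entries, define

$$\phi^{\alpha,\alpha'}_{R,W}=\left(1-Q^{\alpha'}_{R,W}/Q^\alpha_{R,W}\right)_+\in[0,1].$$

This depends on the two models only through their tables in $R$. In the next two lemmas $\pi$ is fixed and suppressed.

**Lemma 2.** *Let $\alpha,\alpha'$ have positive entries.*

*(a) Let $(R_j,W_j)$ be sealed pairs with disjoint $R_j$. Suppose the models agree outside $\bigcup_jR_j$, and let $W\subseteq U$ be disjoint from all the interiors. Then*

$$D_W(\alpha,\alpha')\le\sum_j\mathbb E_\alpha\,\phi^{\alpha,\alpha'}_{R_j,W_j}.$$

*Equality holds if there is one pair and $W=W_1$.*

*(b) For every sealed pair, with no agreement assumption,*

$$\mathbb E_\alpha\,\phi^{\alpha,\alpha'}_{R,W}\le2|R|\,D_W(\alpha,\alpha').$$

*Proof.* We use two elementary facts. The total variation between laws $\mu,\mu'$ with the same support equals $\mathbb E_\mu(1-\mu'/\mu)_+$. Also, for $\rho_j\ge0$,

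$$\Big(1-\prod_j\rho_j\Big)_+\le\sum_j(1-\rho_j)_+.\tag{3}$$

(a) Sum out all the interiors. The remaining variables include $(o,x_W)$, and their likelihood ratio is $\prod_jQ^{\alpha'}_{R_j,W_j}/Q^\alpha_{R_j,W_j}$. Apply (3), and use that marginalization cannot increase total variation. The equality case follows from (2).

(b) Call the variables in $(o,x_W)$ *recorded*. Let $Q_{R,t}$ be $Q_{R,W}$ for the network truncated after position $t$. Equation (2) holds for each truncation.

If position $t$ holds a recorded member of $R$, the policy factor and the factor for $V\setminus R$ do not change at $t$. The conditional probability of this variable given the recorded past is then $Q_{R,t}/Q_{R,t-1}$. At every other position $Q_{R,t}=Q_{R,t-1}$, because either no table is added or the added table sums to one. Therefore, whenever $\pi(o)>0$,

$$Q^\alpha_{R,W}=\prod_{\text{recorded }v\in R}\mathbb P_\alpha(x_v\mid\text{recorded past}).$$

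The same holds for $\alpha'$. By (3), $\mathbb E_\alpha\phi$ is at most a sum of at most $|R|$ expected total variation distances between conditional laws. Each is at most $2D_W(\alpha,\alpha')$, by the triangle inequality in the form

$$\mathbb E_{\mu_X}\mathrm{TV}(\mu_{Y|X},\mu'_{Y|X})\le\mathrm{TV}(\mu_{XY},\mu'_{XY})+\mathrm{TV}(\mu_X,\mu'_X).\qquad∎$$

The central step is to change one block at a time. Given $\theta,\theta'$, let $\theta^{(i)}$ use the tables of $\theta'$ on $C_i$ and those of $\theta$ elsewhere. For $j$ equal to $i$ or to a child of $i$, define the *local error*

$$\ell_{ij}=D_{W_j}(\theta,\theta^{(i)}).$$

There are at most $2n+1\le3n$ such pairs. The next lemma shows that these errors control the prediction error, and that each of them can be detected by affordable tests.

**Lemma 3.** *For all models $\theta,\theta'$,*

$$D_T(\theta,\theta')\le\sum_{(i,j)}\ell_{ij},\tag{4}$$

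$$\ell_{ij}\le3n\max_lD_{W_l}(\theta,\theta').\tag{5}$$

*Proof.* Both sides of each inequality are continuous in the tables, so we may assume positive entries.

Fix $i$. The complement of $C_i$ is partitioned by its *neighboring pairs*: $(R_j,W_j)$ for the children $j$, and $(V\setminus R_i,W_i)$. All are sealed. We claim that each of their test sets avoids each of their interiors. A pair's own test set does so by definition, and two cases remain.

- Suppose $v\in W_i\cap R_j$ for a child $j$. Either $v\in T$, or its scope leaves $R_i$ and hence leaves $R_j$. In both cases $v\in W_j$.
- Suppose $v\in W_j$ for a child $j$, and $v$ lies in another neighboring region $R'$. Its scope meets both $R_j$ and $R'$, so $v\in\partial R'$.

This proves the claim, and Lemma 2(a) applies to these pairs.

For (4), let $\theta^{[i]}$ use $\theta'$ on all of $R_i$ and $\theta$ elsewhere. Put $\phi_i=\phi^{\theta,\theta'}_{R_i,W_i}$. The equality case of Lemma 2(a) gives

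$$F_i:=D_{W_i}(\theta,\theta^{[i]})=\mathbb E_\theta\phi_i.$$

The models $\theta^{(i)}$ and $\theta^{[i]}$ differ only on the child regions. With $j$ ranging over the children of $i$,

$$F_i\le\ell_{ii}+D_{W_i}(\theta^{(i)},\theta^{[i]})\le\ell_{ii}+\sum_j\mathbb E_{\theta^{(i)}}\phi_j\le\ell_{ii}+\sum_j(\ell_{ij}+F_j).$$

The last step holds because $\phi_j$ is a $[0,1]$-valued function of $(o,x_{W_j})$. Each $F_j$ appears with coefficient one, so errors do not multiply along the tree. Unrolling from the root gives (4).

For (5), start from

$$\ell_{ij}\le D_{W_j}(\theta,\theta')+D_{W_j}(\theta',\theta^{(i)}).$$

The models $\theta'$ and $\theta^{(i)}$ agree on $C_i$, and $\theta^{(i)}$ equals $\theta$ on every neighboring region. By Lemma 2(a) and then 2(b), the second term is at most

$$\sum_{\text{neighboring }(R,W)}\mathbb E_{\theta'}\phi^{\theta',\theta}_{R,W}\le\sum_{\text{neighboring }(R,W)}2|R|\,D_W(\theta',\theta)\le2n\max_lD_{W_l}(\theta,\theta').$$

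Since $2n+1\le3n$, (5) follows. ∎

We now record the standard guarantee for likelihood confidence sets.

**Lemma 4.** *Suppose $\theta^*\in\Theta$. With probability at least $1-\delta'$, for every $t$ we have $\theta^*\in\Theta_t$, and every $\theta\in\Theta_t$ satisfies*

$$\sum_{s<t}\sum_lD^{\pi_s}_{W_l}(\theta^*,\theta)^2\le3\beta.$$

*Proof.* Fix $\theta$. Let $G_t$ be the displayed sum, and let $Z_t$ be the log-likelihood ratio of $\theta$ to $\theta^*$ before round $t$. The process $e^{Z_t}$ is a nonnegative supermartingale. So is $e^{(Z_t+G_t)/2}$, because any two laws satisfy

$$\sum_x\sqrt{\mu(x)\mu'(x)}\le\sqrt{1-\mathrm{TV}(\mu,\mu')^2}\le e^{-\mathrm{TV}(\mu,\mu')^2/2}.$$

By Ville's inequality and a union bound, with probability at least $1-\delta'$ both processes stay below $e^\beta$ for all $t$ and $\theta$. The first bound gives $\theta^*\in\Theta_t$. If $\theta\in\Theta_t$, then $Z_t\ge-\beta$, and the second gives $G_t\le3\beta$. ∎

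Each local error depends on the candidate model through a vector of dimension at most $M_*$. This limits how long exploration can keep finding large errors.

**Lemma 5.** *On the event of Lemma 4, condition (1) implies $\min_{t\le K}\omega_t\le\epsilon'$. This remains true if the algorithm maximizes over any fixed nonempty class of deterministic $0$-policies.*

*Proof.* By the triangle inequality, some $\theta_t\in\Theta_t$ satisfies $\omega_t\le2D_T^{\pi_t}(\theta^*,\theta_t)$. Fix a pair $(i,j)$, and let $\ell(s,t)$ be its local error for the models $\theta^*,\theta_t$ under $\pi_s$.

Write $C=C_i$, $M=M_*$, and $Q_C=Q_{C,\partial_TC}$. Let $I$ be the interior of $(C,\partial_TC)$. It avoids $W_j$, because its members lie outside $T$ and have scopes inside $C$, which $R_j$ does not split.

The function $Q_C$ depends only on the interface of $C$. Regard $h_t=Q_C^{\theta^*}-Q_C^{\theta_t}$ as a vector in $[-1,1]^M$, padded with zeros if necessary. Summing out $I$ first gives

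$$\ell(s,t)=\tfrac12\sum_{y=(o,x_{W_j})}|\langle g_s(y),h_t\rangle|,$$

where the nonnegative vectors $g_s(y)$ depend on $\theta^*$ and $\pi_s$ but not on $\theta_t$. The sum of all their entries is the sum of $\pi_s(o)\prod_{v\notin C}\theta_v^*$ over the variables outside $I$. This equals $\prod_{v\in C\setminus I}|\mathcal X_v|\le M$.

Set $u_s=\frac12\sum_y\mathrm{sign}(\langle g_s(y),h_s\rangle)\,g_s(y)$. Then

$$\langle u_t,h_t\rangle=\ell(t,t),\qquad|\langle u_s,h_t\rangle|\le\ell(s,t),\qquad\|u_s\|_2\le M.$$

Let $\Sigma_t=M^{-1}\mathrm{Id}+\sum_{s<t}u_su_s^\top$. By (5) and Lemma 4,

$$h_t^\top\Sigma_th_t\le1+27n^2\beta\le28n^2\beta.$$

Cauchy–Schwarz and $\ell(t,t)\le1$ now give

$$\ell(t,t)^2\le28n^2\beta\min\{1,u_t^\top\Sigma_t^{-1}u_t\}.$$

Use $\min(1,z)\le2\ln(1+z)$, the rank-one determinant identity, and the arithmetic–geometric mean inequality for eigenvalues. They yield

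$$\sum_{t\le K}\min\{1,u_t^\top\Sigma_t^{-1}u_t\}\le2\ln\frac{\det\Sigma_{K+1}}{\det\Sigma_1}\le2M\ln(1+KM^2).$$

Apply Cauchy–Schwarz over $t$, and then (4) over the at most $3n$ pairs:

$$\frac1K\sum_{t\le K}\omega_t\le6n\sqrt{\frac{56n^2\beta M\ln(1+KM^2)}{K}}\le\epsilon'.$$

No property of the policy class was used. ∎

It remains to pass from fixed targets to adaptive tests.

**Lemma 6.** *If $D_T^\pi(\theta,\theta')\le\epsilon'$ for all targets $T$ and all $0$-policies $\pi$, then the two transcript laws of any $b$-policy are within total variation $L\epsilon'$.*

*Proof.* By convexity, it suffices to treat a deterministic policy $\sigma$. For a target $T$ and values $y$, let $\pi_{T,y}$ simulate $\sigma$ without testing. It answers requests in $T$ from $y$ and other requests with fixed values.

If $\sigma$ is consistent with the transcript $(o,T,y)$, then $\pi_{T,y}(o)=1$. Under either model, the probability of that transcript then equals the probability of $(o,x_T=y)$ under $\pi_{T,y}$. Inconsistent transcripts have probability zero. The distance is therefore at most $\sum_{(T,y)}D_T^{\pi_{T,y}}(\theta,\theta')\le L\epsilon'$. ∎

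### A.2 Lower bound

**Proof of Theorem 2.** Choose a target $T$ and a $T$-block $C$ attaining $A_*$. Let $a$ denote the joint value of the action parents of $C$. Sums of bits are taken modulo two.

*Construction.* A hidden variable stores one *share* for each child, plus one *pad* bit if it belongs to $T$. A free variable stores one bit. Assumption 1 provides the required room.

Each chance variable $v$ draws a *charge* $z_v\in\{0,1\}$. It then chooses its stored bits uniformly subject to

$$(\text{sum of the bits of }v)+(\text{sum of the shares addressed to }v)=z_v.\tag{6}$$

Every share occurs in two of these equations, whereas pads and free bits occur in one. Hence the sum $Y$ of all pads and free bits equals the total charge $E=\sum_vz_v$. The reward is one if all of $T$ is tested and $Y=0$, and zero otherwise.

Fix $v_0\in C$ and put $\gamma=3\epsilon\le1/4$. For each of the $A_*$ settings $s$ of $a$, define a model $\theta^s$ as follows.

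- All charges start at zero.
- The variable $v_0$ adds a bit that is zero with probability $1/2+\gamma$.
- Each $v\in C$ adds an independent fair bit if one of its action parents disagrees with $s$.

In the reference model $\theta^0$, the charge of $v_0$ is a fair bit and all other charges are zero. These rules use only the parents of each variable, so they define tables on the given network. Rows for unused parent values are arbitrary.

*One episode.* The probability of a transcript is the product of two factors. One comes from the policy's choices and does not depend on the model. The other is the probability of the observed chance values when the actions and the tested set are held fixed. By Lemma 7 below, the second factor is a mixture of two laws $\mu_0^W,\mu_1^W$, weighted by the distribution of $E$.

With actions held fixed, $E$ is fair under $\theta^0$, and also under $\theta^s$ unless $a=s$. For every $B$-policy, the transcript likelihood ratio is therefore

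$$\frac{\mathbb P_s}{\mathbb P_0}=1+2\gamma\,\mathbb 1[a=s]\,\chi,\qquad\chi=\frac{\mu_0^W-\mu_1^W}{\mu_0^W+\mu_1^W}\in\{-1,0,1\}.$$

Normalization gives $\mathbb E_0[\mathbb 1[a=s]\chi]=0$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le4\gamma^2\,\mathbb P_0(a=s).\tag{7}$$

*Values.* Reward one implies $E=0$ and $\chi=1$. We have $\mathbb P_0(E=0)=1/2$, and normalization gives $\mathbb P_0(a=s,\chi=1)\le\frac12\mathbb P_0(a=s)$. So the value of any $b$-policy $\sigma$ under $\theta^s$ is at most

$$\tfrac12+\gamma\,\mathbb P_0^\sigma(a=s).$$

Playing $s$ and testing $T$ earns $1/2+\gamma$. An $\epsilon$-optimal policy must therefore have $\mathbb P_0^\sigma(a=s)\ge2/3$. No policy satisfies this for two different $s$.

*Many episodes.* Consider a learner using $N$ episodes. By (7) and the chain rule, the divergence between its full runs under $\theta^0$ and $\theta^s$, averaged over $s$, is at most $4\gamma^2N/A_*$. Under $\theta^0$, its output is $\epsilon$-optimal for at most one of the models $\theta^s$. Pinsker's and Jensen's inequalities bound its average success probability by

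$$\frac1{A_*}+\sqrt{\frac{2\gamma^2N}{A_*}}.$$

Since $A_*\ge2$, success probability $3/4$ requires $N\ge A_*/(32\gamma^2)=A_*/(288\epsilon^2)$. ∎

The remaining lemma says that affordable tests cannot locate a charge inside a block.

**Lemma 7.** *Fix charges supported on $C$ and a set $W\subseteq U$ with $c(W)\le B$. The joint law of $x_W$ and the free variables depends on the charges only through $E$. The resulting laws $\mu_0^W,\mu_1^W$ are equal or have disjoint supports.*

*Proof.* Given the charges, the stored bits are uniform on the solutions of (6). The observed bits are thus uniform on an affine subspace. That subspace is determined by the linear functionals that are constant on it, together with their values.

A linear functional is constant on the solutions exactly when it is the sum of the left sides of (6) over some $R\subseteq V$. Its value is then $\sum_{v\in R}z_v$. The functional contains the shares with exactly one endpoint in $R$, the pads of $T\cap R$, and the free bits of $R$.

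Suppose it involves only observed bits. Each $v\in\partial R$ owns a share with exactly one endpoint in $R$, so $v\in W$. Each remaining $v\in\partial_TR$ lies in $T\cap R$ and contributes its pad, so again $v\in W$. Hence $c(\partial_TR)\le B$.

By Definition 2, $R$ contains $C$ or is disjoint from it. The value of the functional is therefore $E$ or zero. The set of constant functionals does not depend on the charges, so the two possible subspaces are parallel. They are thus equal or disjoint. ∎

### A.3 Corollaries

**Proof of Corollary 1.** A block of size $w$ has at least $w/\Delta$ distinct action parents with two or more values, so $A_*\ge\max(2,2^{w/\Delta})$. Apply Theorems 1 and 2, using $M_*\le q^{(\Delta+1)w}$, $p\le nq^{\Delta+1}$, and $L\le(nq+1)^k$. ∎

**Proof of Corollary 2.** After each hidden $v$, insert a binary action and a free *sensor* that shows $x_v$ when the action is one and a blank otherwise. The deterministic $b$-policies become a class $\Pi$ of $0$-policies in the enlarged network.

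Adding to a set $R$ the sensors of its members leaves its boundary unchanged. At budgets $(0,B-b)$, the enlarged blocks therefore have size at most $2w(0,B-b)$.

Run Algorithm 1 at these budgets, maximizing over $\Pi$ and keeping the known sensor tables fixed in $\Theta$. By Lemma 5, the proof of Theorem 1 gives the stated bound for all policies in $\Pi$. Each episode spends at most $b$ through the sensors and at most $B-b$ on a cut. ∎

**Proof of Corollary 3.** If $B-b\ge B^*$, no block at budgets $(0,B-b)$ contains two copies of one template variable. Thus $w(0,B-b)\le d$, and Corollary 2 applies.

If $B<B^*$, then at some horizon $H_0$ two copies $(v,s)$ and $(v,s+g)$, with $1\le g<H_0$, are not separated for the empty target. Embed this network as consecutive slices of a longer one. Restricting a cut to that window cannot increase its price, so the embedded copies are not separated either.

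Shift the window by multiples of $g$. By transitivity, for $H\ge H_0$ one block meets at least $\lfloor(H-H_0)/g\rfloor+2\ge H/H_0$ slices. Hence $A_*\ge A^{H/H_0}$, and Theorem 2 applies with $\kappa=1/H_0$. ∎
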